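# Near-Cube-Root Approximations for Flow Filtering in Oriented Trees and for Fixed-Charge Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bad Flow Filtering asks for a lightest set of undesirable flows whose removal restores the full throughput of the desirable ones. The known approximation needs every desirable flow to have a bottleneck. We drop this assumption on oriented trees, where we show that the problem is equivalent to fixed-charge flow without unit costs in arbitrary directed graphs. Our main result is an $O((n+\mu)^{1/3}m^{\varepsilon}\log 2Q)$-approximation for fixed-charge flow with integer data, for every fixed $\varepsilon>0$. Here the graph has $n$ vertices and $m$ arcs, $\mu$ arcs have finite capacity, and $Q$ is the demand. The algorithm is randomized and runs in expected polynomial time. For polynomially bounded capacities and demands, this gives ratio $O(m^{1/3+\varepsilon})$ for fixed-charge flow, $O(n^{1/3+\varepsilon})$ for fixed-charge transportation, and $O((|N|+|BF|)^{1/3+\varepsilon})$ for filtering on an oriented tree with node set $N$ and bad flows $BF$. The published ratios for general fixed-charge flow are linear in the size of the graph or in the demand.

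**Keywords:** flow, filter, fixed charge, network design, approximation, randomized rounding

## 1 Introduction

A denial of service attack takes bandwidth away from legitimate traffic. The operator can win it back by filtering the attacking flows, but each filter has a price. Polevoy, Trajanovski, Grosso and de Laat [18] formalized this as *Bad Flow Filtering* (BFF): remove a lightest set of bad flows so that the good flows attain the throughput they would have without any attack.

They gave a $b(k+1)$-approximation, where $k$ bounds the number of good flows that a good flow meets, and $b$ bounds the number of bad flows on an edge of a good flow. It requires every good flow to have a *bottleneck*. In particular, all the good flows that meet it must share an edge with it. This can fail in very small networks.

*Example 1.* Two access routers $a_1,a_2$ feed a core router, which feeds two servers $z_1,z_2$. There is a good flow from each $a_i$ to each $z_j$. The flow from $a_1$ to $z_1$ meets one good flow only on its first edge and another only on its second edge, so it has no bottleneck.

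We study all networks that, like this one, are oriented trees. After presenting the model in Section 2, we prove in Section 3 that filtering on such trees is a classical design problem in disguise. In *fixed-charge flow* we must send $Q$ units from a source to a sink in an arbitrary capacitated digraph, paying a charge for each arc that we use.

Section 4 contains the main result, Theorem 2. For integer data and every fixed $\varepsilon>0$, a randomized algorithm with polynomial expected running time approximates fixed-charge flow within
$$O\big((n+\mu)^{1/3}\,m^{\varepsilon}\,\log 2Q\big),$$
where $n$, $m$ and $\mu$ count the vertices, the arcs and the arcs of finite capacity. Arcs may also have costs per unit of flow. For filtering on an oriented tree of total capacity $C$, the ratio becomes $O((|N|+|BF|)^{1/3+\varepsilon}\log 2C)$, whatever $b$ and $k$ are. Section 5 lists what remains open.

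The difficulty is that charged arcs are useful in combinations. An optimum may buy $\sqrt m$ arcs and send a little flow between every pair of them. An algorithm that pays separately for each pair then loses a factor $\sqrt m$. To get below this, we cut open all the arcs of small capacity and let independently sampled pieces of flow start and end at them. The pieces do not conserve flow at the cut arcs, and a route may need many pieces in a row. We prove that a constant fraction of the demand nevertheless gets through, with polylogarithmic congestion.

### 1.1 Related Work

The hardness result of [18] comes from Minimum Monotone Satisfying Assignment of depth three, which Chlamtáč, Makarychev and Vakilian [6] approximate within $\tilde O(m^{1/3})$, where $m$ counts the inner conjunctions. That problem has no flow conservation constraints, and we do not use their method.

Fixed-charge problems go back to Hirsch and Dantzig [14]. Without unit costs, fixed-charge flow is also called Minimum Edge-Cost Flow, Fixed Cost $k$-Flow, or single-pair capacitated network design. Krumke et al. [15] approximate it within $Q$, and Carr et al. [2] within $O(m)$. Rounding a vertex of the natural relaxation, after deleting the arcs that cost more than the optimum, gives $O(n)$. The directed problem is Label Cover hard [3, 9].

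Better ratios are known in special cases. Hajiaghayi et al. [13] obtain $O(\sqrt{Q\log Q})$ for a bipartite case with unit charges, and Nutov [17] obtains $O(\sqrt Q)$ for minimum-power edge-disjoint paths. Chen, Li and Liang [5] treat fixed-charge transportation with restricted charges or relaxed demands. We know of no published ratio for the general problem that is polynomially below linear.

Several of our ingredients are borrowed. Goldberg and Rao [12] separate small from large capacities to compute maximum flows. Recursion of constant depth and top-down rounding of nested linear programs come from work on Steiner trees [4, 11, 19]. Counting the arcs of an acyclic flow by their spans appears in [10, 17]. Lemma 3 adapts the use of expander decompositions in sparsification, due to Spielman and Teng [20] and, for Eulerian digraphs, to Cohen et al. [8].

## 2 Model

A network is a digraph $G=(N,E)$ with capacities $c$. Each good flow $g\in GF$ and each bad flow $f\in BF$ follows a given nonempty directed path, denoted $P(g)$ or $P(f)$. A bad flow has a value $v(f)$ and a weight $w(f)$. Capacities, values and weights are positive integers, and the bad flows together respect the capacities.

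**Definition 1 ([18]).** For $S\subseteq BF$, let $T(S)$ be the maximum of $\sum_g x_g$ over all $x\ge0$ with
$$\sum_{g:\,e\in P(g)}x_g+\sum_{f\in BF\setminus S:\,e\in P(f)}v(f)\le c(e)\qquad\text{for all }e\in E .$$
The set $S$ is *feasible* if $T(S)=T(BF)$. *BFF* asks for a feasible set of minimum weight.

**Definition 2.** *Tree-BFF* is BFF on networks obtained by orienting the edges of a tree.

From now on, an *$x$–$y$ flow* is a flow in the usual sense: a nonnegative vector on the arcs, conserved outside $x$ and $y$. It need not respect capacities unless we say so.

**Definition 3.** An instance of *Fixed-Charge Flow (FCF)* is a digraph with vertices $s\neq t$ and an integer demand $Q$. Each arc $a$ has a capacity $u(a)\in\mathbb Z_{>0}\cup\{\infty\}$, a charge $w(a)\in\mathbb Z_{\ge0}$ and a unit cost $\ell(a)\in\mathbb Z_{\ge 0}$. Parallel arcs are allowed. We seek an $s$–$t$ flow $\varphi\le u$ of value $Q$ minimizing
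$$\operatorname{cost}(\varphi)=\sum_{a:\,\varphi(a)>0}w(a)+\ell\cdot\varphi .$$

We assume that such a flow exists and write OPT for the minimum. Logarithms are binary.

### 2.1 Tools

We use four standard facts.

**Chernoff bounds [16].** Let $Y$ be a sum of independent variables with values in $[0,a]$. If $\mathbb EY\le a$ and $\lambda\ge6$, then $\Pr[Y\ge\lambda a]\le2^{-\lambda}$. If $\mathbb EY\le d$ and $0<\zeta\le1$, then $\Pr[|Y-\mathbb EY|>\zeta d]\le2e^{-\zeta^2d/(3a)}$.

**Matrix Chernoff bound [21].** Suppose that independent positive semidefinite $d\times d$ matrices have norm at most $R$, and their means sum to the identity. Then their sum has an eigenvalue below $3/4$ with probability at most $d\,e^{-1/(32R)}$.

**Cheeger's inequality [7].** Consider a weighted undirected graph with degrees $d_v>0$ and Laplacian $L$. The *volume* of a vertex set is the sum of its degrees. If every cut weighs at least $\beta$ times the smaller of the volumes of its sides, then for every vector $y$,
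$$y^{\top}Ly\ge\tfrac{\beta^2}{2}\min_{z\in\mathbb R}\sum_v d_v(y_v-z)^2 .$$

**Homogenization [1].** Let a nonempty polytope $\mathcal P$ be the projection of a bounded linear system. Multiplying the right-hand sides by a variable $z\ge0$ expresses membership in $z\mathcal P$ linearly. Hence convex hulls of unions of such polytopes have linear descriptions of polynomial size.

## 3 Equivalence and Hardness

We first show that the two problems reduce to each other.

**Theorem 1.** *The following constructions take polynomial time.*

*(a) A Tree-BFF instance yields a set $S_0\subseteq BF$ and an FCF instance with $\ell=0$, $n+\mu=O(|N|+|BF|)$, $m=O(|N|^2+|BF|)$ and $Q\le\sum_ec(e)$. Its charged arcs correspond to the flows in $BF\setminus S_0$, with charges equal to the weights. A set $S$ is feasible if and only if $S\supseteq S_0$ and the arcs of $S\setminus S_0$, together with the uncharged arcs, can carry the demand.*

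*(b) An FCF instance with $\ell=0$ and $Q\ge1$ yields a Tree-BFF instance with $O(n+m)$ nodes and flows, and at most one bad flow on each edge. Its bad flows correspond to the charged arcs, with weights equal to the charges. A set of bad flows is feasible if and only if its arcs, together with the uncharged arcs, can carry the demand.*

*Proof.* (a) Let $\pi$ be an optimal dual solution of the program defining $T(BF)$. Put $E^+=\{e:\pi_e>0\}$, and call a good flow $g$ *tight* if $\sum_{e\in P(g)}\pi_e=1$. By complementary slackness, an allocation within the capacities attains $T(BF)$ exactly when it uses only tight flows and saturates $E^+$. So every feasible set contains the set $S_0$ of bad flows that meet $E^+$.

Let $r_e\ge0$ be the capacity left on $e$ by the bad flows outside $S_0$. A set $S\supseteq S_0$ is feasible if and only if
$$\sum_{g\text{ tight}}x_g\mathbf 1_{P(g)}+\sum_{e\notin E^+}y_e\mathbf 1_e-\sum_{f\in S\setminus S_0}z_f\mathbf 1_{P(f)}=r \tag{1}$$
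has a solution with $x,y\ge0$ and $0\le z_f\le v(f)$. Here $y$ is the unused capacity and $z$ is the capacity released by filtering.

Let $\partial$ map a vector on the edges to its net outflows at the nodes. On a tree $\partial$ is injective, so applying it to (1) gives an equivalent system. This system describes a flow on the node set $N$ with supplies $\partial r$ and the following arcs:

- an uncharged, uncapacitated arc from the source to the sink of each tight good flow, with duplicates merged;
- an uncharged, uncapacitated copy of each $e\notin E^+$;
- an arc from the sink to the source of each bad flow $f\notin S_0$, with capacity $v(f)$ and charge $w(f)$.

Attach a new source and a new sink by uncharged arcs whose capacities are the supplies and the demands. The total supply $Q$ is at most $\sum_e r_e$.

(b) An optimal flow can be taken acyclic. We may thus assume that there are no loops, no arc enters $s$ or leaves $t$, and all capacities are at most $Q$.

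Take a center $o$. Add an edge $(x^-,o)$ for each vertex $x\ne t$ and an edge $(o,x^+)$ for each $x\ne s$, all of capacity $Q$. For each $x\ne s,t$, add the good flow $x^-\to o\to x^+$. For each arc $a=(x,y)$, add a leaf edge $(y^+,z_a)$ of capacity $u(a)$ and the good flow $g_a\colon x^-\to o\to y^+\to z_a$. If $a$ is charged, put a bad flow of value $u(a)$ and weight $w(a)$ on its leaf edge.

The throughput is at most $(n-1)Q$, with equality exactly when all the edges at $o$ are saturated. In that case the values of the flows $g_a$ form an $s$–$t$ flow of value $Q$ within the capacities. Conversely, an acyclic such flow sends at most $Q$ through each vertex, and the flows $x^-\to o\to x^+$ complete it to a saturating allocation. Finally, if $a$ is charged, then $g_a$ is usable exactly when its bad flow is filtered. ■

Directed FCF with $\ell=0$ has no $2^{\log^{1-\varepsilon}n}$-approximation for any fixed $\varepsilon>0$, unless NP has quasi-polynomial time algorithms [3, 9]. By Theorem 1(b), the same holds for Tree-BFF, even with $b=1$.

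## 4 Approximation

The core is a procedure Augment, which we later apply to residual networks. It receives an FCF network with $m$ arcs, a demand $D$ and a budget $Z>0$. Let $\nu$ be the number of its arcs of finite capacity, or $1$ if there are none. We call $Z$ *valid* if some flow of value $D$ within the capacities costs at most $Z$.

Fix an integer $h\ge1$. Hidden constants may depend on $h$, and we assume that $m$ exceeds a suitable such constant. Put
$$\alpha=\nu^{1/3},\qquad \lambda=\lceil(5h+10)\log m\rceil,\qquad\gamma=(3\lambda)^h .$$
Let $M$ be the least power of two that is at least $48C_0\gamma\alpha\log^4(m+2)$, where $C_0\ge1$ is the absolute constant of Lemma 3. Then $\alpha\le M\le m$ and $M=\nu^{1/3}(\log m)^{O(1)}$.

**Rounding the data.** Measure flow in units of $D/(2m)$, adjusting the unit costs accordingly. Round each capacity down to an integer and truncate it at $m$. Delete the arcs of capacity zero and those of charge above $Z$.

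Next, subdivide each arc $a$ by $\lceil w(a)m/Z\rceil$ new vertices, called *tolls*. The first arc of the resulting path inherits the capacity and the unit cost of $a$. The others have capacity $m$ and unit cost zero. The charges of an $s$–$t$ flow sum to at most $Z/m$ times the number of tolls that it touches.

**Observation 1.** *If $Z$ is valid, the rounded network has an acyclic integral $s$–$t$ flow $\varphi\le u$ of value $m$ that touches at most $2m$ tolls and satisfies $\ell\cdot\varphi\le Z$.*

*Proof.* The flow witnessing validity has value $2m$ in the new units. Rounding it down on every arc leaves at least $m$ across every $s$–$t$ cut. It therefore dominates an acyclic integral flow of value $m$. The arcs of this flow have total charge at most $Z$, so they hold at most $m+m$ tolls. ■

**Cutting the thin arcs.** Call an arc *thin* if its capacity is below $\iota=m/\alpha^2$, and *fat* otherwise. There are at most $\nu$ thin arcs.

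The *split network* consists of the fat arcs and the following *ports*, incident to two new vertices $\sigma$ and $\tau$. Each thin arc $a=(x,y)$ is replaced by an *entry* $(\sigma,y)$ of unit cost $\ell(a)$ and a costless *exit* $(x,\tau)$. Both have capacity $u(a)$ and *label* $a$. There are also a costless entry $(\sigma,s)$ with label $s$ and a costless exit $(t,\tau)$ with label $t$, of capacities $u(s)=u(t)=m$. The set $X$ of labels has total capacity
$$U=\sum_{v\in X}u(v)\le\nu\iota+2m\le3\alpha m. \tag{2}$$
Define *reduced capacities* by $\hat u=u$ on fat arcs and $\hat u=u/M$ on ports.

**The linear program.** A *size* is a power of two between $1/M$ and $2m^2$. There are $O(\log m)$ sizes. For distinct vertices $x,y$ of the split network and a size $\delta$, we define polytopes of pairs $(f,\kappa)$. In each pair, $f$ is an $x$–$y$ flow of value $\delta$ and $\kappa$ is a number, the *fee*.

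- The polytope $\mathcal B_0(x,y,\delta)$ consists of the pairs $(f,1)$ such that $f\le\hat u$ and $f$ touches no toll other than $x$ and $y$.
- The polytope $\mathcal S_i(x,y,\delta)$ of *strands* is the convex hull of all the sums
$$\mathcal B_i(x_0,x_1,\delta)+\dots+\mathcal B_i(x_{j-1},x_j,\delta),\qquad x_0=x,\quad x_j=y,\quad 1\le j\le3m .$$
- The polytope $\mathcal B_{i+1}(x,y,\delta)$ of *bundles* is the convex hull of the sets
$$\big\{(f,\kappa)\in\tfrac{\delta}{\delta'}\,\mathcal S_i(x,y,\delta') : f\le\hat u\big\},\qquad \delta'\le\delta\text{ a size}.$$

Thus a strand joins bundles in series, and a bundle joins $\delta/\delta'$ strands in parallel.

For each size $\delta$, the program has variables $z_\delta\ge0$ and $(f_\delta,\kappa_\delta)\in z_\delta\,\mathcal B_h(\sigma,\tau,\delta)$. Writing $f=\sum_\delta f_\delta$, it is
$$
\begin{aligned}
\min\quad&\frac Zm\sum_\delta\kappa_\delta+\ell\cdot f\\
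\text{such that}\quad& f\le u,\\
&f(\text{entry of }a)=f(\text{exit of }a)\quad\text{for each thin arc }a,\\
&f(\text{entry of }s)=f(\text{exit of }t)=m .
\end{aligned}\tag{3}
$$

This program has a description of size $m^{O(h)}$. Indeed, the sequences $x_0,\dots,x_j$ are the paths of a layered graph of polynomial size. A point of $\mathcal S_i$ is given by a unit flow in that graph and, for each of its arcs, a point of the corresponding $\mathcal B_i$ scaled by the flow on that arc. Empty polytopes are omitted. By homogenization, each level multiplies the size by a polynomial. A solution of this description also supplies all the convex combinations used below.

---

**ALGORITHM 1:** Augment(network, $D$, $Z$)

1. Round the data and build the split network.
2. Solve (3), and let $\mathrm{LP}$ be its value. **If** it is infeasible, **return** failure.
3. For each size $\delta$ with $z_\delta>0$, perform $\lceil z_\delta\rceil$ independent *trials*. With probability $z_\delta/\lceil z_\delta\rceil$, a trial draws a flow from the point $(f_\delta,\kappa_\delta)/z_\delta$ as in Lemma 2. Otherwise it yields the zero flow.
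4. Discard every drawn flow that exceeds $\gamma\hat u$ on some arc. Let $g$ be the sum of the others.
5. In the rounded network, give each fat arc $a$ capacity $g(a)$ and each thin arc $a$ capacity $g(\text{entry of }a)$. Seek an $s$–$t$ flow of value $m/2$ within these capacities.
6. **If** such a flow is found, is at most $\lambda\gamma u$, and costs at most $10\,\mathrm{LP}$, **return** it. **Else**, go to line 3.

---

We first show that the program is cheap. The proof groups together the pieces of an optimal flow that have the same endpoints, at $h+1$ scales of length.

**Lemma 1.** *If $Z$ is valid, then (3) is feasible and $\mathrm{LP}=O(Mm^{1/h}\log^{h+2}m)\cdot Z$.*

*Proof.* Decompose the flow $\varphi$ of Observation 1 into $m$ unit paths. Cut them at the thin arcs, and extend each piece by its entry and its exit to a $\sigma$–$\tau$ path, called a *trip*. There are at most $2m^2$ trips. Their sum $\psi$ is acyclic, satisfies the constraints on $f$ displayed in (3), and has $\ell\cdot\psi\le Z$.

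*Hubs.* Let $r=\lceil(3m)^{1/h}\rceil$ and $\rho=\lceil2r\ln(8m^2)\rceil$. Let $H_0$ be the set of tolls touched by $\varphi$. Given $H_i$, choose $H_{i+1}\subseteq H_i$ with $|H_{i+1}|\le|H_i|/r$ that meets every run of $\rho$ consecutive $H_i$-vertices on a trip.

To see that this is possible, keep each vertex independently with probability $1/(2r)$. The size bound fails with probability at most $1/2$. There are at most $2m^2$ runs, so some run is missed with probability at most $2m^2e^{-\rho/(2r)}\le1/4$.

We get $|H_i|<r^{h-i}$, and in particular $H_h=\emptyset$.

Cutting the trips at $H_i$ gives the *segments of level $i$*, which we count with multiplicity. The segments of level $h$ are the trips. A segment of level $i+1$ consists of at most $\min\{\rho,2m+1\}$ segments of level $i$, its *parts*.

*Families.* We partition the segments of each level into *families* with common endpoints. A family is *inner* if neither endpoint is $\sigma$ or $\tau$, and *outer* otherwise. The *width* $W(\Phi)$ of a family $\Phi$ is the largest size not exceeding
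$$\max\{|\Phi|,\iota\}\quad\text{if $\Phi$ is inner},\qquad\qquad |\Phi|/M\quad\text{if $\Phi$ is outer}.$$
The width is more than half of this number.

At level $0$, a family consists of all the segments with given endpoints. At higher levels, the *type* of a segment is the least width among the families of its parts, and a family consists of all the segments with given endpoints and a given type.

Put $R_i=\sum_\Phi|\Phi|/W(\Phi)$, summing over the families of level $i$. We claim that
$$R_i=O(Mr^{h-i}\log m). \tag{4}$$
There are $O((|H_i|+1)\log m)$ outer families, and each contributes at most $2M$.

For the inner families, number $H_i$ in a topological order of $\varphi$. The *span* of a segment is the difference between the numbers of its endpoints. There are $O(\alpha|H_i|\log m)$ inner families of span at most $\alpha$, and each contributes at most $2$. Along each of the $m$ unit paths of $\varphi$, the spans of the inner segments sum to at most $|H_i|$. Hence at most $m|H_i|/\alpha$ segments have span above $\alpha$, and they contribute at most $2m|H_i|/(\alpha\iota)=2\alpha|H_i|$ in total. Since $\alpha\le M$, (4) follows.

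*Points of the polytopes.* To each family $\Phi$ with endpoints $x,y$, we assign an $x$–$y$ flow $p_\Phi$ of value one and a number $e_\Phi$. At level $0$, the flow $p_\Phi$ is the average of the segments of $\Phi$, and $e_\Phi=0$. For a family of level $i+1$ and type $\omega$, put
$$p_\Phi=\frac1{|\Phi|}\sum p_{\Phi'},\qquad e_\Phi=\frac{\rho^{i+1}}{\omega}+\frac1{|\Phi|}\sum e_{\Phi'} .$$
Both sums run over all the parts of all the segments of $\Phi$, and $\Phi'$ is the family of the part.

Each segment of level $i$ is a part of exactly one segment of level $i+1$. So by induction, at every level,
$$\sum_\Phi|\Phi|\,p_\Phi=\psi. \tag{5}$$
This implies $W(\Phi)p_\Phi\le\hat u$. For an outer family, the left side is at most $\psi/M$. For an inner family, $p_\Phi$ uses only fat arcs. There we have $|\Phi|p_\Phi\le\psi\le u$, and also $\iota p_\Phi\le\iota\le u$, because $p_\Phi$ is an acyclic unit flow.

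We now show that for each family $\Phi$ of level $i$ and each size $\delta\le W(\Phi)$,
$$(\delta p_\Phi,\kappa)\in\mathcal B_i(x,y,\delta)\quad\text{for some }\kappa\le\rho^i+\delta e_\Phi. \tag{6}$$
At level $0$ this holds with $\kappa=1$. Let $\Phi$ have level $i+1$ and type $\omega$, and put $\delta'=\min\{\delta,\omega\}$. By induction, (6) applies with size $\delta'$ to the family of every part. Sum these points along each segment of $\Phi$ and average over the segments. This gives a point of $\mathcal S_i(x,y,\delta')$. Multiplied by $\delta/\delta'$, it has flow $\delta p_\Phi\le\hat u$, so it lies in $\mathcal B_{i+1}(x,y,\delta)$. As $\delta/\delta'\le1+\delta/\omega$, its fee is at most
$$\frac{\delta}{\delta'}\rho^{i+1}+\frac{\delta}{|\Phi|}\sum e_{\Phi'}\le\rho^{i+1}+\delta e_\Phi .$$

*The solution.* For each family $\Phi$ of level $h$, take the point (6) with $\delta=W(\Phi)$, multiplied by $|\Phi|/W(\Phi)$. By convexity and (5), these points add up to a solution of (3) with $f=\psi$.

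Let $E_i=\sum_\Phi|\Phi|e_\Phi$ over level $i$. The reciprocal of the type of a segment is at most the sum of the reciprocal widths of the families of its parts. Hence $E_{i+1}\le E_i+\rho^{i+1}R_i$. By (4), the total fee is at most
$$\rho^hR_h+E_h\le\sum_{i=0}^h\rho^{i+1}R_i=O(Mr^{h+1}\log^{h+2}m).$$
Since $r^{h+1}=O(m^{1+1/h})$, multiplying by $Z/m$ and adding $\ell\cdot\psi\le Z$ proves the lemma. ■

Next, we turn a point of a polytope into a random flow.

**Lemma 2.** *Let $i\le h$ and $(f,\kappa)\in\mathcal B_i(x,y,\delta)$. In expected polynomial time we can draw an $x$–$y$ flow $g$ of value exactly $\delta$ such that:*

1. *$\mathbb Eg\le f$, with equality on the ports;*
2. *the expected number of tolls other than $x$ touched by $g$ is at most $\kappa$;*
3. *$g\le(3\lambda)^i\hat u$ with probability at least $1-m^{-10}$.*

*Proof.* At level $0$, take $g=f$. Suppose that we can draw at level $i$, with the inequality in property 3 failing with probability at most $q_i$.

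To draw from a point of $\mathcal S_i(x,y,\delta')$, choose a sequence $x_0,\dots,x_j$ and its summands according to the convex combination. Draw flows $g_1,\dots,g_j$ from the summands. If $j\le2$, output their sum.

Otherwise, consider the arcwise maximum of $g_2,\dots,g_{j-1}$. A vertex set containing $x_1$ but not $x_{j-1}$ contains $x_{l-1}$ but not $x_l$ for some $2\le l\le j-1$. The maximum therefore has weight at least $\delta'$ on the arcs leaving this set. So it dominates an $x_1$–$x_{j-1}$ flow $g'$ of value $\delta'$, where we take $g'=0$ if $x_1=x_{j-1}$. Output $g_1+g'+g_j$.

No arc enters $\sigma$ or leaves $\tau$, so the middle flows use no ports. Hence properties 1 and 2 pass to the strand. If all the $g_l$ are at most $(3\lambda)^i\hat u$, then the output is at most $3(3\lambda)^i\hat u$.

To draw from a point of $\mathcal B_{i+1}(x,y,\delta)$, choose $\delta'$ and a point of $\mathcal S_i(x,y,\delta')$ according to the convex combination. Output the sum of $\delta/\delta'$ independent draws from this point. Properties 1 and 2 follow by linearity.

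Conditioned on the chosen point, the mean of the sum is at most $\hat u$. For the analysis, replace by zero each strand that exceeds $3(3\lambda)^i\hat u$ somewhere. By the Chernoff bound, the remaining sum exceeds $(3\lambda)^{i+1}\hat u$ on a given arc with probability at most $2^{-\lambda}$. There are at most $m^3$ arcs, and we make at most $2m^2M\cdot3m\le m^5$ draws at level $i$. Thus we may take $q_0=0$ and $q_{i+1}=m^5q_i+m^32^{-\lambda}$, which gives $q_i\le m^{5i}2^{-\lambda}\le m^{-10}$. ■

The drawn flows balance at the thin arcs only in expectation. The next lemma shows that the imbalances do not accumulate. For a weighted digraph $Y$, write $Y^+(S)$ and $Y^-(S)$ for the weight leaving and entering a vertex set $S$.

**Lemma 3.** *There is an absolute constant $C_0\ge1$ with the following property. Let $X$ be a set with $2\le|X|\le q$ and positive weights $u$ of total $U$, and let $\theta\ge1/q$. Let $Y_1,Y_2,\dots$ be finitely many independent random digraphs on $X$ with nonnegative weights. Suppose that in each of them the in-degree and the out-degree of every $v$ always sum to at most $\theta u(v)$. Put $Y=\sum_jY_j$, and suppose that $\bar Y=\mathbb EY$ has total weight at most $U$. Then with probability at least $9/10$, every $S\subseteq X$ satisfies*
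$$Y^+(S)\ge\tfrac34\bar Y^+(S)-\tfrac14\bar Y^-(S)-C_0\,\theta U\log^4q .$$

*Proof.* Ignore loops. Form the undirected graph in which the edge $vv'$ weighs $\bar Y(v,v')+\bar Y(v',v)$. Put
$$J=\lceil\log q\rceil,\qquad\beta=1/(4J),\qquad K=192\beta^{-2}\ln(50qJ).$$

*Decomposition.* We partition most of the edges into *pieces*, in $J$ rounds. A round starts with one piece containing all the edges still to be processed. It applies the following rules for as long as possible. Degrees and volumes are measured within the current piece, and isolated vertices are dropped.

- If a vertex $v$ has degree below $K\theta u(v)$, throw away its edges.
- If a cut of a piece weighs less than $\beta$ times the smaller of the volumes of its sides, postpone the cut edges to the next round and split the piece.

In one round, the first rule applies to each vertex at most once, so it throws away weight at most $K\theta U$. Charge each postponed cut to its side with fewer vertices. A vertex is charged at most $J$ times, each time at most $\beta$ times its degree at the start of the round. So a round postpones at most half of its weight. After $J$ rounds, weight at most $U/q\le\theta U$ remains, and we throw it away too. The total weight thrown away is at most
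$$(JK+1)\theta U=O(\theta U\log^4q).$$

*One piece.* Fix a final piece, with degrees $d_v\ge K\theta u(v)$ and Laplacian $L$. Restrict all the digraphs to the vertex pairs that form its edges. Let $L_j$ be the Laplacian of $Y_j$ with directions ignored, so that $\sum_j\mathbb EL_j=L$. By the degree bound and Cheeger's inequality,
$$y^\top L_jy\le\min_z2\theta\sum_vu(v)(y_v-z)^2\le\frac{4}{K\beta^2}\,y^\top Ly .$$
Apply the matrix Chernoff bound to the matrices $L^{-1/2}L_jL^{-1/2}$ on the range of $L$. Except with probability $e^{-K\beta^2/128}$ times the number of vertices of the piece, every $S$ satisfies
$$Y^+(S)+Y^-(S)\ge\tfrac34\big(\bar Y^+(S)+\bar Y^-(S)\big). \tag{7}$$

By the scalar Chernoff bound, the in-degree and the out-degree of a vertex $v$ in $Y$ are both within $\beta d_v/8$ of their means, except with probability $4e^{-K\beta^2/192}$. Suppose that this holds at every vertex. The difference $Y^+(S)-Y^-(S)$ is the sum of out-degree minus in-degree over $S$, and also minus that sum over the other side. Its deviation from the mean is therefore at most $\beta/4$ times the smaller volume. Since the second rule does not apply to the piece,
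$$Y^+(S)-Y^-(S)\ge\bar Y^+(S)-\bar Y^-(S)-\tfrac14\big(\bar Y^+(S)+\bar Y^-(S)\big). \tag{8}$$
Averaging (7) and (8) gives $Y^+(S)\ge\frac34\bar Y^+(S)-\frac14\bar Y^-(S)$ within the piece.

*All the pieces.* A vertex lies in at most $J$ pieces, so the total failure probability is at most $5qJe^{-K\beta^2/192}=1/10$. Summing over the pieces and subtracting the weight thrown away proves the lemma. ■

**Lemma 4.** *Algorithm 1 runs in expected polynomial time. If $Z$ is valid, it returns a flow that, in the original units, has value $D/4$, is at most $\lambda\gamma u$, and costs at most $\nu^{1/3}m^{1/h}(\log m)^{O(1)}Z$.*

*Proof.* By Lemma 1, it suffices to show that whenever (3) is feasible, line 6 accepts with probability at least $1/2$.

*Value.* Decompose the flow of each trial into $\sigma$–$\tau$ paths, dropping cycles. Represent each path by an arc of the same weight, from the label of its entry to the label of its exit. This gives a digraph on $X$. Let $\hat Y$ be the expected sum of these digraphs before line 4. By Lemma 2, its degrees are the values of $f$ on the ports. So by (3), its total weight is at most $U$, and
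$$\hat Y^+(S)-\hat Y^-(S)=m\qquad\text{whenever } s\in S,\ t\notin S .$$

Let $Y_j$ be the digraph of trial $j$ after line 4. These digraphs satisfy the hypotheses of Lemma 3 with $\theta=2\gamma/M$ and $q=m+2$. Each drawn flow has a fixed value and is discarded with probability at most $m^{-10}$. Hence $\bar Y\le\hat Y$, and their total weights differ by at most $Um^{-10}\le m/8$. By (2) and the choice of $M$, the error term of Lemma 3 is also at most $m/8$. Thus, with probability at least $9/10$, every $s$–$t$ cut satisfies
$$Y^+(S)\ge\tfrac34\hat Y^+(S)-\tfrac14\hat Y^-(S)-\tfrac m4\ge\tfrac m2 .$$

In this event, $Y$ carries an $s$–$t$ flow of value $m/2$. Scale the paths behind each arc of $Y$ down to the flow on that arc, and remove their ports. Give each thin arc the flow passing through its label. The result is an $s$–$t$ flow of value $m/2$ within the capacities of line 5.

*Congestion.* The vector $g$ has mean at most $u$ and is a sum of independent vectors bounded by $\gamma u$. So $g\le\lambda\gamma u$, except with probability $m^32^{-\lambda}<1/10$.

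*Cost.* Any flow found in line 5 costs at most $\ell\cdot g$ plus $Z/m$ times the number of tolls touched by $g$. By Lemma 2, this bound has mean at most $\mathrm{LP}$. It exceeds $10\,\mathrm{LP}$ with probability at most $1/10$.

All three conditions therefore hold with probability at least $7/10$. ■

We can now prove the main result.

**Theorem 2.** *Fix $\varepsilon>0$. Consider FCF instances with $n$ vertices, $m$ arcs, $\mu$ arcs of finite capacity and demand $Q\ge1$. A randomized algorithm with polynomial expected running time always returns a flow of value $Q$ that respects the capacities and costs*
$$O\big((n+\mu)^{1/3}\,m^{\varepsilon}\,\log2Q\big)\cdot\mathrm{OPT}.$$

*Proof.* Take $h=\lceil2/\varepsilon\rceil$. Instances with a bounded number of arcs are solved by enumerating supports. The case $\mathrm{OPT}=0$ is solved by a maximum flow on the costless arcs. Otherwise $1\le\mathrm{OPT}\le\sum_a(w(a)+Q\ell(a))$.

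We run the procedure below for every power of two $Z$ between $1$ and twice this upper bound. A run is abandoned if Augment fails, and we return the cheapest result. It suffices to bound the cost of the run with $\mathrm{OPT}\le Z<2\,\mathrm{OPT}$.

We maintain an integral flow $\varphi\le u$, initially zero, whose arcs with $0<\varphi(a)<u(a)$ form a forest when directions are ignored. Let $D\ge1$ be the missing demand. In the residual network, forward arcs keep their charges and unit costs, and backward arcs cost nothing. This network has between $m$ and $2m$ arcs. At most $n-1$ uncapacitated arcs carry flow, so at most $2\mu+n$ residual arcs have finite capacity.

The difference between an optimal flow and $\varphi$ is a residual flow of value $D$ and cost at most OPT. So $Z$ is valid, and Augment returns a flow $g$ as in Lemma 4. Remove its cycles.

Put $\Gamma=\lambda\gamma$ and $d=\max\{1,\lfloor D/(4\Gamma)\rfloor\}$. The flow $(4d/D)g$ has value $d$ and respects the residual capacities. For $d\le D/(4\Gamma)$ this follows from Lemma 4. For $d=1$ it holds because the flow is acyclic and all residual capacities are at least $1$. Augmenting $\varphi$ by this flow raises its cost by at most $4\operatorname{cost}(g)$.

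Next, among the flows within the capacities that have the same value and use no other arcs, replace $\varphi$ by an extreme point minimizing $\ell\cdot\varphi$. This restores integrality and the forest property without raising the cost.

Since $d\ge D/(8\Gamma)$, the demand is met after $(\log m)^{O(1)}\log2Q$ augmentations. Each costs at most $(n+\mu)^{1/3}m^{1/h}(\log m)^{O(1)}\,\mathrm{OPT}$. The powers of $\log m$ are $O(m^{\varepsilon/2})$, which completes the proof. ■

**Corollary 1.** *For integer data and every fixed $\varepsilon>0$, the following ratios are attainable in expected polynomial time.*

1. *For Tree-BFF, $O\big((|N|+|BF|)^{1/3+\varepsilon}\log2C\big)$, where $C=\sum_ec(e)$.*
2. *For FCF in directed or undirected graphs with $m$ edges, $O(m^{1/3+\varepsilon}\log2Q)$.*
3. *For fixed-charge transportation with $n$ sources and sinks, uncapacitated routes and total supply $Q$, $O(n^{1/3+\varepsilon}\log2Q)$.*

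*Proof.* In each case we apply Theorem 2 with $\varepsilon/2$. For the first item, use Theorem 1(a) and add $S_0$ to the solution. If $Q=0$, then $S_0$ itself is optimal. For the second, delete isolated vertices, so that $n+\mu=O(m)$. An undirected edge becomes two opposite arcs, of which an acyclic flow uses at most one. For the third, attach a common source and a common sink. Only the $n$ new arcs have finite capacity, and $m=O(n^2)$. ■

*Remark 1.* The exponent of the running time is $O(1/\varepsilon)$. The returned flow meets the demand exactly and violates no capacity. Accordingly, the filter set of Corollary 1 restores the full throughput.

## 5 Conclusion

Without the bottleneck assumption, filtering on an oriented tree is equivalent to buying arcs that carry a prescribed flow in an arbitrary digraph. We approximated both problems within nearly the cube root of the instance size, times the logarithm of the total capacity or of the demand.

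Three questions remain open. First, the factor $\log2Q$ is harmless for polynomially bounded data but can dominate when the capacities are exponential, and we do not know how to remove it. Second, in a dense graph whose arcs are all capacitated, our ratio is only about $n^{2/3}$ in terms of the vertices, and $n^{1/3+\varepsilon}$ may be attainable there too. Finally, Theorem 1(a) uses the tree in an essential way, so our algorithm does not apply to filtering in general networks.
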